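\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sF}{\mathsf{F}}
\DeclareMathOperator{\logit}{logit}
\allowdisplaybreaks

\begin{document}

\title{The Bit Rate Needed to Assign Jobs to Markov Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a server that assigns jobs to $N$ identical Markov machines, and a sampler that observes the machines and informs the server over a noiseless link with a one-slot delay. We ask how many bits the sampler must send for a given performance when the sampler, the code and the server are all designed freely. Messages are prefix-free, common randomness is allowed, and a machine answers each job request, free of charge, with its new state. For every such machine with finitely many mutually reachable states, we characterize the rate by the minimum of one conditional mutual information, in which the past enters only through the last reply and its age. This minimum is a lower bound for every $N$, and it is achievable within $O(\log N/N)$ bits per machine and slot. A convex program of size polynomial in the number of states and $1/\epsilon$ gives it within $\epsilon$. For the machine of Banerjee and Ulukus, with a capped age of incorrect information and any positive price on bits, we show that hard thresholds give way to randomized ones, and we bound their slope from both sides. For the throughput and drop rate of a positively correlated free/busy machine, we find the minimum in closed form in two cases: when assigned and internal jobs have the same service rate, and when the rates are arbitrary but the server waits for a completion notice before sending its next job.
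\end{abstract}

\section{Introduction}
A large literature studies how a sampler should keep a remote monitor informed about a random source, see e.g., \cite{sun,maatouk,kam}. Performance is usually measured by an estimation error or by an age, such as the age of incorrect information (AoII) of \cite{maatouk}. Banerjee and Ulukus \cite{bu} asked what such tracking is for, and proposed a model in which it has a purpose. The source is a machine that is either free or busy, and the monitor is a server that sends it jobs. A job that finds the machine busy is dropped, and an accepted job changes the dynamics of the machine. For a server that acts on the last sample, they showed that it is optimal to sample when the AoII reaches a threshold.

Later works on Markov machines study the allocation of query rates \cite{lu1}, the timing of submissions under Poisson queries \cite{lu2}, and job queues \cite{mbu}. The joint design of sampling and submission is raised in \cite{lu2} as a further problem. Each of these works fixes the form of the communication in advance. Thus, they do not say how much tracking is \emph{necessary}. In this work, we find the smallest number of bits with which any scheme can reach a given performance.

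This is a rate-cost problem in the sense of control under communication constraints. The relevant information-theoretic minimization has been solved for linear quadratic Gaussian systems \cite{tsm,tanaka,kh}. For general systems, Atay, Chandrasekaran and Kostina \cite{ack1} show that the rate is within a logarithmic gap of a minimum directed information. The size of that minimization is exponential in the horizon. In \cite{ack2}, they reduce it to a single-letter problem when the next state depends only on the last action, and report this as the first such class beyond the Gaussian one. A Markov machine is in neither class, because its hidden state persists between requests. However, each request restarts the uncertainty of the server, and we use this feature to solve the problem.

We consider $N$ identical finite-state machines that share a variable-length link with common randomness. Each machine answers a request with its new state, and these replies are not charged. First, we show that the optimal rate per machine is at least $\min I(X;A|Z)$, and tends to this value as $N$ grows (Theorem~\ref{th:main}). Here, $X$ is the state, $A$ is the request, and $Z$ is the last reported state together with its age. A finite convex program approximates the minimum with an explicit error. Next, we add a price per bit to the problem of \cite{bu}, with a cap on the AoII. For each $Z$, and below the cap, a free machine is then requested always, never, or with log-odds that increase in the AoII at a slope between two explicit constants (Theorem~\ref{th:soft}). We then take the throughput and the drop rate as the performance, and find the rate in closed form for positively correlated free/busy machines. This covers equal service rates (Theorem~\ref{th:closed}), and unequal service rates when the server waits for completion notices (Theorem~\ref{th:notice}). Finally, we bound the entropy that is added when each machine decides on its own (Theorem~\ref{th:local}). For the AoII cost, and for unequal service rates without notices, we obtain the convex program but no closed form.

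Several ideas that we use come from earlier work. Charging a network protocol for the information it must convey goes back to Gallager \cite{gallager}, whose bound appears as a limiting case of our formula. Our code uses the strong functional representation lemma \cite{leg} slot by slot, as in \cite{ack1}. Markov control with a mutual information cost is studied in \cite{srm}. In the theory of rational inattention, logit rules appear in \cite{ssm} and optimization over posteriors in \cite{cdl}. Policies that first wait and then hold a belief constant appear in \cite{ely,barilla}, for states that the actions do not affect.

\section{System Model and Problem Formulation}
Time is slotted. At the start of slot $t$, a machine is in a state $X_t$ from a finite set $\cX$, and the sampler sends a message. The message arrives at the end of the slot. The server then sends a job request, $A_t=1$, or does not, $A_t=0$. The next state $X_{t+1}$ and a finite-valued reply $Y_t$ are drawn from a fixed kernel given $(X_t,A_t)$, independently of everything else. Both the sampler and the server see the reply. We make two assumptions throughout.
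\begin{itemize}
\item[(A1)] A reply is either empty or determines $X_{t+1}$. It is not empty if $A_t=1$.
\item[(A2)] If the actions are fair coin flips, the chain $X_t$ is irreducible.
\end{itemize}
A slot has a cost $C(X_t,A_t)$, which may be a vector.

We study three machines in detail. In each of them, the machine first makes its own move, while the message is in transit. A request is accepted if the machine is free after this move, and it is dropped otherwise. The reply to a request gives the outcome and the new state. Other replies are empty unless we say otherwise.

The \emph{AoII machine} is that of \cite{bu}, with $q,q_1\in(0,1)$. Its states are $\sI$ (busy with an internal job), $\sE$ (busy with a job of the server), and $v\in\{1,\dots,V\}$ (free, with AoII $v$). It moves from $\sI$ to $1$ with probability $q$ and from $\sE$ to $1$ with probability $q_1$, and otherwise stays in these states. It moves from $v$ to $\sI$ with probability $q$, and to $\min\{v+1,V\}$ otherwise. An accepted job takes it to $\sE$. A slot in state $v$ costs $Sv$, where $S>0$, and a drop costs $p$. Under any policy, the uncapped AoII is at least $m$ with long-run frequency at most $(1-q)^{m-1}$. Thus, the cap $V$ changes the average cost by at most $S(1-q)^V/q$.

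In a \emph{binary machine}, every busy state moves to a free state with probability $a>0$, and every free state moves to a busy state with probability $b\geq0$. An accepted job makes the machine busy. An example is the AoII machine with $q_1=q$, for which $a=b=q$.

A \emph{machine with notices} has the states $\sI$, $\sE$ and $\sF$ (free). It moves from $\sI$ to $\sF$ with probability $a>0$, from $\sF$ to $\sI$ with probability $b>0$, and from $\sE$ to $\sF$ with probability $q_1>0$. An accepted job takes it to $\sE$. As in \cite{mbu}, the server is told when its job is complete, and sends no job before that. Formally, every slot that starts in $\sE$ ends with a report of the new state, and the action in such a slot has no effect.

For the last two machines, the average cost is the pair $(\lambda,\delta)$ of accepted and dropped jobs per slot.

There are $N$ copies of the machine, with arbitrary initial states, and the server always has jobs. We write vectors over the machines in bold. The sampler sees all past and present states, and shares randomness with the server. Its message $M_t$ is a word of length $|M_t|$ from a binary prefix-free code, which may depend on everything that the server knows. The vector $\bm A_t$ is a function of the common randomness, the messages up to $M_t$ and the earlier replies. We are interested in
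\begin{align}\label{eq:problem}
R_N(c)=\inf\ \limsup_{T\to\infty}\frac{1}{NT}\sum_{t=1}^T\E|M_t|
\quad\text{subject to}\quad
\lim_{T\to\infty}\frac{1}{NT}\sum_{t=1}^T\sum_{i=1}^N\E\, C(X_t^i,A_t^i)=c,
\end{align}
where the infimum is over all policies. An infimum over an empty set is $\infty$. Logarithms are in base $2$. We denote the binary entropy by $h$ and the binary divergence by $D(\cdot\|\cdot)$.

\section{Optimal Policy}
We summarize the past of a machine by a memory $Z=(y,k)$, where $y$ is the last reported state and $k\geq0$ is the age of the report. A prime denotes the next slot. After a nonempty reply $Z'=(X',0)$, and otherwise $Z'=(y,k+1)$. We also allow the value $Z=\infty$, which an empty reply leaves unchanged. It represents a machine that is left alone forever.

A law $\mu$ of $(Z,X,A)$ determines the law of $(Y,X',Z')$ through the kernel of the machine. We call $\mu$ \emph{stationary} if $(Z',X')$ and $(Z,X)$ have the same law, and we define
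\begin{align}\label{eq:R}
R(c)=\inf\{I(X;A|Z):\ \mu\text{ is stationary},\ \E\, C(X,A)=c\}.
\end{align}
The policy of $\mu$ is $g(z,x)=\Prob(A=1|Z=z,X=x)$. We write $\bar g(z)=\Prob(A=1|Z=z)$.

For an integer $K\geq1$, the \emph{$K$-truncated} system replaces an empty reply at age $K-1$ with a \emph{forced report} of $X'$. Its memory lies in $\cX\times\{0,\dots,K-1\}$. We denote the value of (\ref{eq:R}) for this system by $R^{(K)}(c)$. Under a stationary law, the probability of age $k$ does not increase with $k$. Thus, a forced report has probability at most $1/K$.

\begin{theorem}\label{th:main}
Under (A1) and (A2), for all $N$, $K$ and $c$,
\begin{align}
R(c)&\leq R_N(c)\leq R(c)+\frac{\log(N+1)+6}{N},\label{eq:main1}\\
R^{(K)}(c)&\leq R(c)\leq R^{(K)}(c)+\frac{\log|\cX|}{K}.\label{eq:main2}
\end{align}
The infimum in (\ref{eq:R}) is attained whenever $c$ is feasible, and $R$ is convex. Moreover, $R^{(K)}(c)$ is the minimum of a convex function of $2K|\cX|^2$ variables under linear constraints.
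\end{theorem}

We prove this theorem with three lemmas. The first one rewrites the objective in a form that is convex even for non-stationary laws.

\begin{lemma}\label{lem:convex}
In the $K$-truncated system, the function
\begin{align}\label{eq:f}
f(\mu)=H(X',Y|X,Z,A)-H(X|X',Y,Z,A)-H(Y|Z,A)
\end{align}
is continuous and convex. If $\mu$ is stationary, then $f(\mu)=I(X;A|Z)$.
\end{lemma}
\begin{proof}
The joint law of all the variables is linear in $\mu$. The first term of (\ref{eq:f}) is linear, and conditional entropy is continuous and concave in the joint law. This proves the first claim. Expanding $H(X,X',Y|Z,A)$ in two ways, we have
\begin{align}\label{eq:f2}
f(\mu)=H(X'|Y,Z,A)-H(X|Z,A).
\end{align}
If $Y$ is not empty, each of $Y$ and $Z'$ determines $X'$. If $Y$ is empty, then $A=0$ by (A1), and $Z$ and $Z'$ determine each other. Also, $Z'$ tells which case occurred. Thus, $H(X'|Y,Z,A)=H(X'|Z')$, which equals $H(X|Z)$ for a stationary law.
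\end{proof}

Next, we prove the converse. A message may couple the machines, so that the reply of one machine carries information about another. The form (\ref{eq:f}) takes care of this coupling.

\begin{lemma}\label{lem:converse}
For all $N$ and $K$, we have $R_N(c)\geq R^{(K)}(c)$.
\end{lemma}
\begin{proof}
Fix a policy with average cost $c$. For the analysis only, add the forced reports to the replies, and run the truncated memories from a fixed initial value. Let $\mathcal H_t$ consist of the common randomness and all messages and replies before slot $t$, and let $\mathcal G_t=(\mathcal H_t,M_t)$. The code is prefix-free given $\mathcal H_t$. Thus,
\begin{align*}
\E|M_t|\geq H(M_t|\mathcal H_t)\geq H(\bm X_t|\mathcal H_t)-H(\bm X_t|\mathcal G_t).
\end{align*}
We sum over $t$ and shift the index of the first term. As $\mathcal H_{t+1}=(\mathcal G_t,\bm Y_t)$, we get
\begin{align*}
\sum_{t=1}^T\E|M_t|\geq\sum_{t=1}^T\big[H(\bm X_{t+1}|\bm Y_t,\mathcal G_t)-H(\bm X_t|\mathcal G_t)\big]-N\log|\cX|.
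\end{align*}
By the expansion that gave (\ref{eq:f2}), the bracket equals
\begin{align*}
H(\bm X_{t+1},\bm Y_t|\bm X_t,\mathcal G_t)-H(\bm X_t|\bm X_{t+1},\bm Y_t,\mathcal G_t)-H(\bm Y_t|\mathcal G_t).
\end{align*}
Both $\bm Z_t$ and $\bm A_t$ are functions of $\mathcal G_t$. The machines move independently, so the first term is the sum over the machines of the first term of (\ref{eq:f}). The other two entropies are at most the corresponding sums, since entropy is subadditive and conditioning reduces it. Thus, the bracket is at least $\sum_i f(\mu_{i,t})$, where $\mu_{i,t}$ is the law of $(Z_t^i,X_t^i,A_t^i)$.

Let $\bar\mu_T$ be the average of $\mu_{i,t}$ over $i\leq N$ and $t\leq T$. By convexity,
\begin{align*}
\frac1{NT}\sum_{t=1}^T\E|M_t|\geq f(\bar\mu_T)-\frac{\log|\cX|}{T}.
\end{align*}
Under $\bar\mu_T$, the laws of $(Z,X)$ and $(Z',X')$ differ by at most $1/T$ in total variation. Thus, every limit point of $\bar\mu_T$ is stationary and has cost $c$. Lemma~\ref{lem:convex} completes the proof.
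\end{proof}

For achievability, we use the following result \cite[Theorem~1]{leg}. Any pair $(X,A)$ of finite-valued random variables can be realized with $A$ a function of $(X,U)$, where $U$ is independent of $X$ and
\begin{align}\label{eq:sfrl}
H(A|U)\leq I(X;A)+\log(I(X;A)+1)+4.
\end{align}

\begin{lemma}\label{lem:code}
If $\mu$ is stationary with cost $c$, then $R_N(c)\leq I(X;A|Z)+(\log(N+1)+6)/N$. For a stationary law of the $K$-truncated system, the same holds with the additional term $\log|\cX|/K$.
\end{lemma}
\begin{proof}
Use the common randomness to draw $(z_i,x_i)$ from $\mu$ for each machine $i$. At first, the server chooses the actions of machine $i$ by coin flips, and the sampler spends one bit per slot to say whether the machine is in $x_i$. When it is, the machine becomes \emph{active} and its memory is set to $z_i$. By (A2), this phase has finite expected length. Thus, it affects neither the rate nor the average cost.

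The active machines draw their actions independently according to $g$. Counted from its activation, each machine is then stationary with law $\mu$, so the average cost is $c$. To realize these actions in slot $t$, we condition on the active set and its memories, which both sides know. We apply (\ref{eq:sfrl}) to the vectors of active states and actions, with fresh common randomness $U$, and send the action vector with a Huffman code given $U$. The mutual information is at most $N$ for each value of the conditioning. Comparing with the product of the laws $\bar g(Z_t^i)$, its mean is at most
\begin{align*}
J_t=\E\sum_{i\text{ active}}D\big(g(Z_t^i,X_t^i)\,\|\,\bar g(Z_t^i)\big).
\end{align*}
Thus, the word has expected length at most $J_t+\log(N+1)+5$. The divergences are nonnegative, and each has mean $I(X;A|Z)$ when time is counted from activation. Hence, $\sum_{t\leq T}J_t\leq NT\,I(X;A|Z)$.

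In the truncated system, the sampler sends the forced reports itself, at the head of the next message. Both sides know which machines are due, and $m$ reports take at most $m\log|\cX|+1$ bits. On average, $m$ is at most $N/K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Lemma~\ref{lem:code} gives the upper bound in (\ref{eq:main1}). Now, suppose that $R_N(c)$ is finite. By Lemma~\ref{lem:converse}, every truncated problem is feasible, and so it has a minimizer $\mu_K$. We regard $\infty$ as the point at infinity of the memory space. This space is then compact, and the memory update is continuous. Let $\mu$ be a weak limit of $\mu_K$ along a subsequence. Each $\mu_K$ is stationary for the untruncated system up to $1/K$ in total variation. Thus, $\mu$ is stationary, and its cost is $c$.

No mass enters $Z=\infty$ from other memories, so none leaves it. Hence, $A=0$ there, and $I(X;A|Z)$ is a sum over the finite $z$ of nonnegative continuous functions of $\mu(z,\cdot,\cdot)$. By Fatou's lemma and Lemma~\ref{lem:converse}, for every $N'$,
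\begin{align*}
R(c)\leq I_\mu(X;A|Z)\leq\sup_K R^{(K)}(c)\leq R_{N'}(c).
\end{align*}
Taking $N'=N$ completes (\ref{eq:main1}). Letting $N'\to\infty$ shows that $\mu$ attains $R(c)$. Letting $N\to\infty$ in Lemmas~\ref{lem:converse} and \ref{lem:code} gives (\ref{eq:main2}). Finally, by Lemma~\ref{lem:convex}, $R^{(K)}(c)$ is the minimum of $f$ under linear constraints. Thus, $R^{(K)}$ is convex, and so is its limit $R$.
\end{proof}

\begin{remark}
The lower bound remains valid if the server gets less informative replies. If the AoII machine says only whether a job was accepted, the sampler can supply the new state with one bit per dropped job. Thus, (\ref{eq:main1}) then holds with the drop rate of a minimizing law added to its right-hand side.
\end{remark}

Now, we return to the problem of \cite{bu}, and add a price $\gamma>0$ per bit to its objective. The converse above applies along any sequence of horizons on which the average cost converges. Thus, as $N\to\infty$, the optimal value tends to
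\begin{align}\label{eq:price}
\min_{\mu\text{ stationary}}\ \E\,C(X,A)+\gamma I(X;A|Z).
\end{align}
The minimum exists by the compactness argument just used. The next theorem shows what becomes of the threshold. We write $\logit x=\log(x/(1-x))$.

\begin{theorem}\label{th:soft}
Let $\mu$ minimize (\ref{eq:price}) for the AoII machine. Let $v<v'<V$ be free states such that $(z,v)$ and $(z,v')$ have positive probability. Then, $g(z,v)$ and $g(z,v')$ are both $0$, both $1$, or both in $(0,1)$. In the last case,
\begin{align}\label{eq:slope}
\frac{(1-q)S}{\gamma}\leq\frac{\logit g(z,v')-\logit g(z,v)}{v'-v}\leq\frac{(1-q)S}{q\gamma}.
\end{align}
\end{theorem}
\begin{proof}
Suppose that the two values are not both $0$ and not both $1$. Then, $z\neq\infty$, and we can order the two states as $(u,u')$ so that $g(z,u)>0$ and $g(z,u')<1$. At memory $z$, move a small mass $\epsilon$ from $(X,A)=(u,1)$ to $(u,0)$, and the same mass from $(u',0)$ to $(u',1)$. On the mass $\epsilon$ that now waits in state $u$, the sampler pretends that the AoII is $u'$. It advances this pretended state $\tilde X$ and applies $g$ to it, until the machine next becomes busy. At all other times, $\tilde X=X$. In particular, $\tilde X=X$ at the start of every slot with memory $z$, because returning to $z$ needs a request.

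All free states become busy with the same probability and respond to a request in the same way. Thus, $(Z,\tilde X)$ has the stationary law that $(Z,X)$ had under $\mu$. The true state is determined by the history of this stationary process since the last busy slot, and the resulting law of $(Z,X,A)$ is stationary. Its mutual information is at most $I(\tilde X;A|Z)$. As $H(A|Z)$ is unchanged and $h'=-\logit$, the right derivative of $I(\tilde X;A|Z)$ at $\epsilon=0$ is
\begin{align*}
\logit g(z,u')-\logit g(z,u)\in[-\infty,\infty).
\end{align*}
The drop rate is unchanged. The AoII cost changes by
\begin{align}\label{eq:change}
\epsilon S\sum_{m\geq1}r_m\big(\min\{u+m,V\}-\min\{u'+m,V\}\big),
\end{align}
where $r_m$ is the probability that the pretence is still in force $m$ slots later. We have $r_1=1-q$ and $r_m\leq(1-q)^m$.

The change (\ref{eq:change}) is $O(\epsilon)$, so by optimality the derivative is not $-\infty$. Thus, both values of $g$ lie in $(0,1)$, and both orders of the two states are allowed. For $(u,u')=(v,v')$, the change (\ref{eq:change}) is at most $-\epsilon S(1-q)(v'-v)$. For $(u,u')=(v',v)$, it is at most $\epsilon S(1-q)(v'-v)/q$. Neither perturbation can lower the objective, which gives (\ref{eq:slope}).
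\end{proof}

Thus, for any positive price, the request probability at a given memory never jumps from $0$ to $1$ as the AoII grows below the cap. The transition becomes arbitrarily steep as $\gamma\to0$, in agreement with the threshold of \cite{bu}.

Next, we solve (\ref{eq:R}) in closed form for a binary machine. Let $\kappa=1-a-b$ and $\phi(x)=a+\kappa x$. A machine that is free with probability $x$ is free with probability $\phi(x)$ after its own move. If $\kappa\leq0$, requesting in every slot gives the largest possible acceptance probability $a$, and tracking is of no use. Thus, we assume that $\kappa>0$, which is $q<1/2$ in \cite{bu}. Let
\begin{align*}
x_\infty=\frac{a}{a+b},\qquad x_k=\phi^k(0)=x_\infty(1-\kappa^k),
\end{align*}
and let $x(w)$, $w\geq0$, be the linear interpolation of the $x_k$.

We define a function $B(w,\alpha)$ for $0\leq\alpha\leq\min\{1,aw\}$. If $\alpha\leq x(w)$, then $B(w,\alpha)=0$. Otherwise, let
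\begin{align}\label{eq:s}
s=\min_{k\in\mathbb Z,\ 0\leq k<w}\frac{\alpha-x_k}{w-k},\qquad \beta=\frac{a-s}{a+b},\qquad j=w-n,
\end{align}
where $n$ is the largest minimizer, and let
\begin{align}\label{eq:B}
B(w,\alpha)=\begin{cases}
h(x_n)-jh(\beta)+jh(\beta+s)-h(\alpha), & \alpha\geq\beta+s,\\[2pt]
h(x_n)-jh(\beta)-(1-j)\,h\big(\frac{x_n-j\beta}{1-j}\big), & \alpha<\beta+s.
\end{cases}
\end{align}

For a stationary law, let $\pi=\Prob(X\text{ is free}|Z)$ and $\xi=\Prob(X\text{ is free}|Z,A)$ be the beliefs before and after the decision. The \emph{two-threshold policy} with thresholds $\beta<\theta$ makes no request if $\pi\leq\beta$, and makes a request if $\pi\geq\theta$. If $\beta<\pi<\theta$, it makes a request with probability
\begin{align*}
\frac{\theta(\pi-\beta)}{\pi(\theta-\beta)}\ \text{ when the machine is free},\qquad
\frac{(1-\theta)(\pi-\beta)}{(1-\pi)(\theta-\beta)}\ \text{ when it is busy}.
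\end{align*}
By Bayes' rule, $\xi$ is then $\theta$ after a request and $\beta$ otherwise. The belief $\pi$ is computed recursively from the time since the last request, so this policy does not need the replies.

\begin{theorem}\label{th:closed}
Consider a binary machine with $\kappa>0$. For $\eta=\lambda+\delta>0$, let
\begin{align}\label{eq:wa}
w=\frac1\eta-1,\qquad \alpha=\frac{\lambda/\eta-a}{\kappa}.
\end{align}
The pair $(\lambda,\delta)$ is feasible if and only if $0\leq\alpha\leq\min\{1,aw\}$, and then
\begin{align*}
R(\lambda,\delta)=\eta\,B(w,\alpha).
\end{align*}
If $\alpha>x(w)$, the minimum is attained by the two-threshold policy with $\beta$ from (\ref{eq:s}), where $\theta=\alpha$ in the first case of (\ref{eq:B}) and $\theta=(x_n-j\beta)/(1-j)$ in the second.
\end{theorem}

Here, $w$ is the mean number of waiting slots per request, and $\alpha$ is the fraction of requests for which the sampler saw a free machine. The converse rests on the potential that we construct in the next lemma.

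\begin{lemma}\label{lem:W}
Let $0<\beta<\theta<1$ and $\beta<x_\infty$. There exist a continuous function $W$ on $[0,1]$ and affine functions $\ell_0,\ell_1$ such that
\begin{itemize}
\item[(i)] $W-h$ is convex, and vanishes on $[\beta,\theta]$;
\item[(ii)] $W\leq\ell_1$, with equality on $[\theta,1]$;
\item[(iii)] $W-W\circ\phi\leq\ell_0$, with equality on $[0,\beta]$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $\phi(x)\geq\kappa x$ and $1-\phi(x)\geq\kappa(1-x)$. As $|h''(x)|$ is proportional to $1/(x(1-x))$, this gives
\begin{align}\label{eq:contract}
\kappa^2|h''(\phi(x))|\leq|h''(x)|.
\end{align}
Let $\omega=|h''|$ on $[\beta,\theta)$, let $\omega=0$ on $[\theta,1]$, and let $\omega(x)=\kappa^2\omega(\phi(x))$ on $[0,\beta)$. The recursion ends after a bounded number of steps, since $\phi(x)-x\geq\phi(\beta)-\beta>0$ on $[0,\beta]$. Thus, $\omega$ is bounded and piecewise continuous. By (\ref{eq:contract}) and induction, $0\leq\omega\leq|h''|$.

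Let $W$ be the continuously differentiable function that equals $h$ on $[\beta,\theta]$ and has $W''=-\omega$ at the continuity points of $\omega$. Then, (i) holds. As $W$ is concave, and affine on $[\theta,1]$, its tangent $\ell_1$ at $\theta$ satisfies (ii).

Let $\Phi=W-W\circ\phi$, and let $\ell_0$ be its tangent at $\beta$. The second derivative $\Phi''=\kappa^2\,\omega\circ\phi-\omega$ is zero on $[0,\beta)$, nonpositive on $[\beta,\theta)$ by (\ref{eq:contract}), and nonnegative on $[\theta,1]$. Thus, (iii) holds on $[0,\theta]$. By convexity on $[\theta,1]$, it remains to check it at $x=1$.

Let $L_y(x)=-x\log y-(1-x)\log(1-y)$ be the tangent of $h$ at $y$. The tangents of $W$ at $\beta$ and at $\phi(\beta)$ are $L_\beta$ and $L_r$, where $r=\min\{\phi(\beta),\theta\}>\beta$. Thus, $\ell_0=L_\beta-L_r\circ\phi$. Using $W(1)=-\log\theta$, we have
\begin{align*}
\ell_0(1)-\Phi(1)=\log(\theta/\beta)-(L_r-W)(\phi(1)).
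\end{align*}
The function $L_r-W$ is convex and has a minimum at $\phi(\beta)\leq\phi(1)$. Hence, its value at $\phi(1)$ is at most its value at $1$, which is $\log(\theta/r)\leq\log(\theta/\beta)$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:closed}]
Consider any stationary law with cost $(\lambda,\delta)$. The next belief $\pi'$ is $\phi(\xi)$ if $A=0$. It is $0$ if $A=1$, since the machine is busy after an acceptance and also after a drop. From $\lambda=\E[A\phi(\xi)]$ and $\E\xi=\E\pi=\E\pi'$, we get
\begin{align}\label{eq:moments}
\E A=\eta,\qquad \E[A\xi]=\eta\alpha,\qquad \E\big[(1-A)(a-(a+b)\xi)\big]=\eta\alpha.
\end{align}
Thus, $0\leq\alpha\leq\min\{1,aw\}$ is necessary.

Now, take any thresholds that satisfy the conditions of Lemma~\ref{lem:W}. We have
\begin{align}
I(X;A|Z)&\geq\E[h(\pi)-h(\xi)]\geq\E[W(\pi)-W(\xi)]=\E[W(\pi')-W(\xi)]\nonumber\\
&\geq\E\big[A(W(0)-\ell_1(\xi))-(1-A)\ell_0(\xi)\big].\label{eq:chain}
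\end{align}
The first step keeps only the information on whether $X$ is free. The second is Jensen's inequality for $W-h$, since $\E[\xi|Z]=\pi$. The third is stationarity, and the last uses (ii) and (iii). By (\ref{eq:moments}), the final expression depends on the law only through $(\lambda,\delta)$.

For the two-threshold policy with these thresholds, every step of (\ref{eq:chain}) is an equality. Indeed, $\xi\neq\pi$ only when both lie in $[\beta,\theta]$, a request implies $\xi\geq\theta$, and waiting implies $\xi\leq\beta$. Thus, each such policy is optimal at its own $(\lambda,\delta)$. It remains to reach every pair and to compute the rate.

First, let $\alpha\leq x(w)$. Requesting once every $k+1$ slots has rate zero and gives $(w,\alpha)=(k,x_k)$. Mixing policies averages $(w,\alpha)$ with weights proportional to their numbers of requests. Mixing with the policy that never requests increases $w$ and leaves $\alpha$ unchanged. These operations reach all pairs with $0\leq\alpha\leq x(w)$, so $R=0$ there by convexity.

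Next, let $\alpha>x(w)$. Then, $s>x_{n+1}-x_n$. If $n+1<w$, this holds because $n+1$ is not a minimizer in (\ref{eq:s}), and otherwise it holds because $\alpha>x(w)$. It rules out $n=0$, as $\alpha/w\leq a=x_1-x_0$. Comparing with $k=n-1$ gives $s\leq x_n-x_{n-1}$. The function $\phi(x)-x$ is decreasing and equals $s$ at $\beta$. Thus,
\begin{align}\label{eq:order}
x_{n-1}\leq\beta<x_n,\qquad \phi(\beta)=\beta+s,\qquad \alpha=x_n+js.
\end{align}
After a request, the policy therefore waits for $n$ slots, and reaches the belief $x_n$.

Suppose that $\alpha\geq\beta+s$, so $\theta=\alpha$. At $x_n$, the policy waits with probability $js/(\alpha-\beta)$. From then on, the belief is $\beta+s$, and each slot has a request with probability $s/(\alpha-\beta)$. Thus, a cycle has $\pi=x_n$ once and $\xi=\alpha$ once. On average, it also has $j$ slots with $\pi=\beta+s$ after the visit to $x_n$, and $j$ waiting slots with $\xi=\beta$ from that visit on. The mean wait is $n+j=w$, and the expected sum of $h(\pi)-h(\xi)$ is the first line of (\ref{eq:B}).

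Suppose that $\alpha<\beta+s$. Then, (\ref{eq:order}) gives $j<1$. We have $x_n=j\beta+(1-j)\theta$ and $\alpha=j(\beta+s)+(1-j)\theta$, so $x_n<\theta<\beta+s$. At $x_n$, the policy waits with probability $j$, and in that case it makes a request in the next slot. The mean wait is $w$, the mean of $\xi$ at the request is $\alpha$, and the information per cycle is the second line of (\ref{eq:B}).

In both cases, a cycle has mean length $w+1=1/\eta$. Thus, the policy has a stationary law with cost $(\lambda,\delta)$ and rate $\eta B(w,\alpha)$. By (\ref{eq:chain}), it is optimal if $\beta>0$ and $\theta<1$, which holds whenever $\alpha<\min\{1,aw\}$.

Finally, let $\alpha=\min\{1,aw\}>x(w)$. Here, $\alpha>\beta+s$. With $\sigma=h\circ\phi-h$, the first line of (\ref{eq:B}) is
\begin{align*}
w\sigma(\beta)+\sum_{k\geq0}\big[\sigma(\min\{x_k,\beta\})-\sigma(\beta)\big]-h(\alpha).
\end{align*}
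For fixed $w$, the quantities $s$ and $\beta$ are continuous in $\alpha$, and so is this expression. The pairs $(\lambda,\delta)$ with fixed $w$ form a segment, and a convex function at the end of a segment is at least its limit from the inside. Thus, the lower bound extends to this case.
\end{proof}

In \cite{bu}, assigned jobs have their own service rate $q_1$. The next theorem shows that, with notices, the same function $B$ solves the problem for every $q_1$.

\begin{theorem}\label{th:notice}
Consider a machine with notices and $\kappa>0$. For $\delta>0$, let
\begin{align}\label{eq:wa2}
w=\frac{1-\delta-\lambda(1+1/q_1)}{\delta},\qquad\alpha=\frac{b\lambda/\delta-a}{\kappa}.
\end{align}
Every feasible pair other than $(0,0)$ has $\delta>0$, $w\geq0$ and $\alpha\leq\min\{1,aw\}$. If $0\leq\alpha\leq\min\{1,aw\}$, then $R(\lambda,\delta)=\delta\,B(w,\alpha)$. If a feasible pair has $\alpha<0$, the same throughput is attainable with fewer drops at rate zero.
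\end{theorem}
\begin{proof}
Under a stationary law, the indicator $O$ of $X\neq\sE$ is a function of $Z$. We may set $A=0$ when $O=0$. Let $\pi$ and $\xi$ now be the conditional probabilities of $X\neq\sI$, so that both equal $1$ in state $\sE$. We have $\E A=\lambda+\delta$ and $\E[A\phi(\xi)]=\lambda$. The balance equations of $\sE$ and $\sI$ give $\E O=1-\lambda/q_1$ and $\E[O(\phi(\xi)-\xi)]=0$. Thus,
\begin{align*}
\E[O-A]=\delta w,\qquad\E\big[(O-A)(a-(a+b)\xi)\big]=\E[A(\xi-\phi(\xi))]=\delta\alpha.
\end{align*}
This gives $w\geq0$ and $\alpha\leq aw$. A request is dropped with probability at least $b$, which gives $\delta>0$ and $\alpha\leq1$.

In (\ref{eq:chain}), a slot in $\sE$ has $\pi=\xi=\pi'=1$ and contributes zero, so $1-A$ is replaced by $O-A$. After a request, $\pi'$ is $1$ with probability $\phi(\xi)$, and $0$ otherwise. Thus, $W(0)$ is replaced by $\phi(\xi)W(1)+(1-\phi(\xi))W(0)$, which is affine in $\xi$. The bound again depends only on $(\lambda,\delta)$. It is again an equality for the two-threshold policy, applied outside $\sE$.

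Between two drops, this policy first runs one cycle of the policy in Theorem~\ref{th:closed}. On average, this takes $w+1$ slots and $B(w,\alpha)$ bits, and the request is accepted with probability $\phi(\alpha)$. After each completion, the belief is $1$. The policy then makes a request at no information cost, which is accepted with probability $1-b$. Thus, on average $\phi(\alpha)/b$ jobs are accepted per drop, and each adds $1+1/q_1$ slots. This gives (\ref{eq:wa2}) and the rate $\delta B(w,\alpha)$. The cases $\alpha\leq x(w)$ and $\alpha=\min\{1,aw\}$ follow as before, with mixtures weighted by their numbers of drops.

If $\alpha<0$, then $\delta>b\lambda/a$, and $w\geq0$ gives $\lambda<(b/a+1+1/q_1)^{-1}$. The right-hand side is the throughput of the zero-rate point $(w,\alpha)=(0,0)$. Mixing that point with the policy that never requests gives the pair $(\lambda,b\lambda/a)$.
\end{proof}

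The formula simplifies when the machine changes slowly compared with the slot length.

\begin{corollary}\label{cor:slow}
Let $a=\epsilon a_0$, $b=\epsilon b_0$ and $w=\tau/\epsilon$. Let $\Theta(x)=-\ln(1-x/x_\infty)/(a_0+b_0)$ for $x<x_\infty$, and $\Theta(x)=\infty$ otherwise. If $0<\alpha\leq1$ and $\alpha/a_0<\tau<\Theta(\alpha)$, then
\begin{align*}
\lim_{\epsilon\to0}B(w,\alpha)=D(\alpha\|\beta^*),
\end{align*}
where $\beta^*$ is the unique solution in $(0,\min\{\alpha,x_\infty\})$ of
\begin{align}\label{eq:tangent}
\Theta(\beta)+(\alpha-\beta)\Theta'(\beta)=\tau.
\end{align}
\end{corollary}
\begin{proof}
We have $x(w)\to\Theta^{-1}(\tau)<\min\{\alpha,x_\infty\}$. By (\ref{eq:order}), $\beta\leq x(w)$, $x_n-\beta=O(\epsilon)$ and $\epsilon n=\Theta(\beta)+o(1)$. Also, $s=\epsilon/\Theta'(\beta)$. As $w=n+(\alpha-x_n)/s$, every limit point of $\beta$ solves (\ref{eq:tangent}). The left-hand side of (\ref{eq:tangent}) equals $\alpha/a_0<\tau$ at $0$, and has derivative $(\alpha-\beta)\Theta''(\beta)>0$. Thus, the solution is unique and positive. For small $\epsilon$, the first line of (\ref{eq:B}) applies. It tends to $h(\beta^*)+(\alpha-\beta^*)h'(\beta^*)-h(\alpha)=D(\alpha\|\beta^*)$.
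\end{proof}

For $\alpha=1$, which is the smallest possible fraction of drops, the limit is $\log(1/\beta^*)$. Without internal jobs, i.e., for $b_0=0$, this is $-\log(1-e^{-a_0d})$ with $d=\tau-1/a_0$. That is the expression in Gallager's bound \cite{gallager}, and it vanishes as $\tau\to\infty$. With internal jobs, a free machine does not stay free, and the limit exceeds $\log(1/x_\infty)$ however long the server is willing to wait. For the symmetric machine of \cite{bu}, this floor is one bit per request.

The code of Lemma~\ref{lem:code} chooses the requests of all machines jointly. In \cite{bu}, a single machine has its own sampler. Such a sampler can follow $g$ by comparing it with a shared uniform variable. Under the conditions of Theorem~\ref{th:soft}, this is a random threshold on the AoII. Our last theorem bounds the entropy of the resulting bit. The bound resembles (\ref{eq:sfrl}), but its overhead is per request instead of per slot.

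\begin{theorem}\label{th:local}
Consider a stationary law with $\eta=\Prob(A=1)>0$ and $J=I(X;A|Z)$. Let $U$ be uniform on $[0,1]$ and independent of $(Z,X)$, and let $A=1$ if and only if $U\leq g(Z,X)$. Then,
\begin{align*}
H(A|U,Z)\leq J+\eta\big(\log(1+J/\eta)+4.33\big).
\end{align*}
\end{theorem}
\begin{proof}
We work in nats. Condition on $Z=z$ with $m=\bar g(z)>0$, and let $J_z=I(X;A|Z=z)$ and $G(u)=\Prob(g\geq u)$. Given $A=1$, the variable $Q=U/m$ has density $G(mt)$ for $t>0$. Denoting differential entropy by $h_d$, we have
\begin{align*}
H(A|U,Z=z)\leq\int_0^1G(u)\ln\frac{e}{G(u)}\,du=m\big(1+h_d(Q)\big).
\end{align*}
Let $\Lambda=\E[\ln(1+Q)|A=1]$. The exponential law has the largest entropy among nonnegative variables with a given mean. Thus, $h_d(Q)=h_d(\ln(1+Q))+\Lambda\leq1+\ln\Lambda+\Lambda$. Moreover,
\begin{align*}
m\Lambda\leq\E[g\ln(1+g/m)]\leq\E[g\ln(g/m)]+m\leq J_z+m.
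\end{align*}
The last step holds because the remaining part of $J_z$, namely $\E[(1-g)\ln\frac{1-g}{1-m}]$, is nonnegative. Hence, $H(A|U,Z=z)\leq J_z+m(3+\ln(1+J_z/m))$. We average over $z$ with Jensen's inequality and convert to bits, using $3\log e<4.33$.
\end{proof}

Theorem~\ref{th:local} bounds an entropy. With one machine, a prefix-free code can need up to one more bit per slot, and we do not determine $R_1$ exactly.

\section{Numerical Results}
We evaluate the formulas for the machine of \cite{bu} with $q_1=q$. We take $\alpha=1$, so that a job is sent only when the sampler saw a free machine. The largest throughput is then $q+o(q)$ as $q\to0$. By Corollary~\ref{cor:slow}, $\log(1/\beta)$ bits per request give the fraction $1/\tau$ of this throughput in the limit, where
\begin{align*}
\tau=\frac{1-\beta}{1-2\beta}-\frac12\ln(1-2\beta).
\end{align*}
Table~\ref{tab:1} lists some values. Two bits per request already give more than half of the largest throughput.

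\begin{table}[h]
\centering
\caption{Bits and throughput for a slow symmetric machine with $\alpha=1$, as $N\to\infty$.}
\label{tab:1}
\begin{tabular}{l|cccccc}
Bits per request & 1.5 & 2 & 3 & 4 & 5 & 6\\ \hline
Fraction of the largest throughput & 0.354 & 0.542 & 0.763 & 0.879 & 0.938 & 0.969
\end{tabular}
\end{table}

Next, we compare with an AoII threshold $v_{th}$. This policy has $\alpha=1$ and $w=(2-\rho)/(q\rho)$, where $\rho=(1-q)^{v_{th}-1}$. It is deterministic, so its information per request is the entropy of the time between requests. That time is a geometric busy period plus an independent remainder. Thus, the policy uses at least $h(q)/q$ bits per request, which grows without bound as $q\to0$. In contrast, the optimum stays bounded for every fixed $\tau>1$.

For $q=0.01$ and $v_{th}=42$, we have $w\approx202$ and $h(q)/q\approx8.08$. For the slightly higher throughput given by $w=200$, equations (\ref{eq:s}) and (\ref{eq:B}) give $n=40$, $\beta\approx0.274$ and $B\approx1.86$ bits per request, with the same fraction of drops. This comparison concerns throughput and drops only. It leaves out the AoII, for which the threshold policy was designed.

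\end{document}
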